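\documentclass[11pt]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Generalization bounds for regression by averaging over a random cell of the input domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalization bound limits the amount by which the test error of a trained network can exceed its training error. Hwang stated such a bound, with accuracy $\epsilon=2(K_f+K_{\M})\gamma_s$, for a $K_f$-Lipschitz target and a $K_{\M}$-Lipschitz network on the unit $d$-ball, assuming that every ball of radius $\gamma_s$ has probability at least $c\gamma_s^d$. We give a short, self-contained proof with the same hypotheses, accuracy, confidence, and sample size. The proof compares the two errors inside one random cell that contains every input with the same probability, and then applies Markov's inequality once. It holds for all networks simultaneously, so the network may depend on the training data in any way. We also show that the companion statement for classification is false for trained networks, and we give two versions of it that hold.
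\end{abstract}

\section{Introduction}

If a target function and a network are both Lipschitz, the error at a test point is close to the error at nearby training points. Hwang \cite{hwang} builds on this observation to bound the generalization error through the geometry of the input domain. The main result for regression, \cite[Theorem 5]{hwang}, says that with $m$ samples the test error is below the training error plus $\epsilon=2(K_f+K_{\M})\gamma_s$, except with probability at most
\begin{align}\label{goal}
e^{-\epsilon^2/2}+\frac{1}{cm\gamma_s^d}.
\end{align}

The argument in \cite{hwang} estimates how long balls around the training points take to cover the domain. It then uses these balls as the bins of a histogram, applies Hoeffding's inequality to each bin, combines the bins, and intersects the result with the covering event. Its difficulties arise because the bins depend on the sample.

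We avoid building a covering or a partition. The hypothesis on the density directly provides a random set, independent of the sample, that lies in a ball of radius $\gamma_s$ and contains each input with probability exactly $c\gamma_s^d$. Every integral over the domain is then a normalized average of integrals over this set, and only one cell has to be analyzed.

\subsection{Contributions}

$\bullet$ We prove both parts of \cite[Theorem 5]{hwang} with the original constants (Theorem \ref{main}). The probability lower bound is used at the single radius $\gamma_s$, and the loss is assumed to be at most $1$ only at the training points. The proof is a first-moment calculation. It uses no cover time, covering number, chaining, or concentration theorem.\\

\noindent$\bullet$ We show that the classification analogue, \cite[Theorem 7]{hwang}, cannot be proved as stated. Its conclusion fails for every sample when a nearest-neighbor network learns a suitable target in the plane (Proposition \ref{counter}).\\

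Section \ref{sec:review} reviews earlier work and the ideas we take from it. Section \ref{sec:main} contains the whole proof for regression. Section \ref{sec:class} treats classification, and Section \ref{sec:discussion} comments on the constants and the confidence level.

\section{Related works}\label{sec:review}

We use no result of \cite{hwang}, and some steps of the argument there do not hold as written. Its Lemma 9 identifies the mean time to cover the whole ball with the mean time to cover one point. For the uniform density on $[-1,1]$, the former has the coupon-collector order $\gamma_s^{-1}\log(1/\gamma_s)$, while the lemma gives $2/\gamma_s$. In addition, Hoeffding's inequality is applied to bins and weights that depend on the sample, and the tail probability of a sum is bounded by the product of the tail probabilities of its terms. We know of no earlier complete proof of the theorem with its stated constants.

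The closest method is the robustness argument of Xu and Mannor \cite{xu}. They fix a partition and bound the generalization gap by the variation of the loss within cells plus the error of the histogram. Than et al.\ \cite{than} replace the worst variation in a cell by its average, and Hou et al.\ \cite{hou} replace it by a transport cost. Partitions also underlie bounds on the distance between a measure and its empirical measure, from Dudley \cite{dudley} to the explicit multiscale estimates of Fournier \cite{fournier}. Our division of the mass of a cell into a matched part and a shortfall comes from this literature. The basic partition argument does not reach Eq.~(\ref{goal}), because a cell of radius $\gamma_s$ can have diameter $2\gamma_s$, which already uses all of $\epsilon$.

The other ingredients are also classical. The probability lower bound says that a multiple of the input distribution is a fractional covering of the domain, in the sense of Artstein-Avidan and Slomka \cite{artstein}. We make this covering exact by rejection sampling. The calculation that improves the distance $2\gamma_s$ to $\sqrt2\gamma_s$ on average is the one behind Blichfeldt's sphere-packing bound \cite{blichfeldt}. Lemma \ref{shortfall} combines a convex comparison of the kind studied by Hoeffding \cite{hoeffding56} with the Poisson form of de Moivre's identity, surveyed by Diaconis and Zabell \cite{diaconis}. We prove what we need of each.

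\section{Main results}\label{sec:main}

Let $B=B_d(\mathbf 0,1)$ be the unit $d$-ball; all balls are closed. Let $\mu$ be the distribution on $B$ with density $\mathcal P$. The training inputs are $S=(\bx_1,\dots,\bx_m)$, and $\hat\mu$ is their empirical distribution. As in \cite{hwang}, we assume the uniform probability lower bound
\begin{align}\label{lower}
\mu(B_d(\bx,\gamma_s))\ \ge\ q:=c\gamma_s^d>0\qquad\text{for all }\bx\in B.
\end{align}
The Lipschitz bounds $K_f$ and $K_{\M}$ are fixed numbers. We write
\[
K=K_f+K_{\M},\qquad \epsilon=2K\gamma_s\in(0,1),\qquad n=mq,\qquad \beta=1/\sqrt2 .
\]

We call $h:B\to[0,\infty)$ \emph{admissible} for $S$ if $h$ is $K$-Lipschitz and $h(\bx_i)\le1$ for all $i$. By the triangle inequality, the loss $h=\|f-\M\|_2$ is admissible whenever the training errors are at most $1$. We first bound the gap $\int h\,d(\mu-\hat\mu)$ by a quantity $Z(S)$ that does not involve $h$ (Lemma \ref{determ}). We then bound the mean of $Z$ and apply Markov's inequality (Theorem \ref{main}).

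\subsection{Generalization bound for deterministic training points}

Draw $Y$ from $\mu$ and $U$ uniformly from $[0,1]$, independently of each other and of $S$, and define the random cell
\[
C=\{\bx\in B:\ \|\bx-Y\|_2\le\gamma_s\ \text{ and }\ U\mu(B_d(\bx,\gamma_s))\le q\}.
\]
For a given $\bx$, the first condition has probability $\mu(B_d(\bx,\gamma_s))$. By Eq.~(\ref{lower}), the second has probability $q/\mu(B_d(\bx,\gamma_s))$. Hence every $\bx\in B$ lies in $C$ with probability exactly $q$. Put $p=\mu(C)$ and $\hat p=\hat\mu(C)$, and let $\E_C$ denote expectation over $(Y,U)$. For bounded measurable $h$, Fubini's theorem gives
\begin{align}\label{average}
\E_C\,p=q,\qquad \int h\,d(\mu-\hat\mu)=\frac1q\,\E_C\int_C h\,d(\mu-\hat\mu).
\end{align}

Fix a cell with $p\hat p>0$. Let $X$ and $X'$ be independent points drawn from $\mu$ and $\hat\mu$ conditioned on $C$, and write their means as $Y+\bv$ and $Y+\hat\bv$. Both $\bv$ and $\hat\bv$ have norm at most $\gamma_s$, so
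\[
\xi:=\frac{\langle\bv,\bv-\hat\bv\rangle}{2\gamma_s^2}\ \ge\ \frac{\|\bv\|_2^2-\gamma_s\|\bv\|_2}{2\gamma_s^2}\ \ge\ -\frac18 .
\]
Expanding the square around $Y$ yields
\begin{align}\label{square}
\E\|X-X'\|_2^2\le 2\gamma_s^2-2\langle\bv,\hat\bv\rangle\le2\gamma_s^2(1+2\xi)\le 2\gamma_s^2(1+\xi)^2.
\end{align}
Thus every $K$-Lipschitz function $h$ satisfies $\E h(X)-\E h(X')\le\beta\epsilon(1+\xi)$. Suppose also that $0\le h\le1+\epsilon/2$. In the difference $p\,\E h(X)-\hat p\,\E h(X')$, we use the Lipschitz estimate on the common mass $\min(p,\hat p)$ and the range of $h$ on the rest. This gives
\begin{align}\label{cell}
\int_C h\,d(\mu-\hat\mu)\ \le\ z:=\beta\epsilon(1+\xi)\min(p,\hat p)+\Big(1+\frac\epsilon2\Big)(p-\hat p)_+ ,
\end{align}
where $t_+=\max(t,0)$. When $p\hat p=0$, we set $\xi=0$, and Eq.~(\ref{cell}) still holds. In both cases $z\ge\frac78\beta\epsilon p$, because $\min(p,\hat p)+(p-\hat p)_+=p$.

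An admissible $h$ may exceed $1+\epsilon/2$, but it satisfies $h(\bx)\le1+K\dist(\bx,S)$. Truncating $h$ at the level $1+\epsilon/2=1+K\gamma_s$ therefore lowers $h(\bx)$ by at most $K(\dist(\bx,S)-\gamma_s)_+$. The truncated function is $K$-Lipschitz and agrees with $h$ on $S$. Applying Eqs.~(\ref{average}) and (\ref{cell}) to it proves the following.

\begin{lem}\label{determ}
For every $S$ and every $h$ admissible for $S$,
\[
\int h\,d(\mu-\hat\mu)\ \le\ Z(S):=\frac1q\,\E_C\,z+K\int(\dist(\bx,S)-\gamma_s)_+\,d\mu(\bx).
\]
Moreover, $Z(S)\ge\frac78\beta\epsilon$. \qed
\end{lem}

\subsection{Concentration bound for random training points}

From now on, $\bx_1,\dots,\bx_m$ are independent samples from $\mu$, and $\E_S$ denotes expectation over them.

\subsubsection{The mean of the bound}

Fix $(Y,U)$. Conditionally on which training points fall in $C$, each of these points has mean $Y+\bv$. Hence $\xi$ has mean zero given $\hat p$, and
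\[
\E_S\,z=\beta\epsilon p+\big(1-(\beta-\tfrac12)\epsilon\big)\,\E_S(p-\hat p)_+ .
\]
The count $m\hat p$ is binomial with mean $mp$. For $n\ge5/2$, Lemma \ref{shortfall} below gives $\E_S(mp-m\hat p)_+\le0.41(mp+n)/(2\sqrt n)$. Since $\E_C\,mp=n$, it follows that $q^{-1}\E_C\E_S(p-\hat p)_+\le0.41/\sqrt n$.

For the second term of $Z$, fix $\bx\in B$ and an integer $j\ge1$. The event $\dist(\bx,S)>(2j-1)\gamma_s$ is impossible unless $B$ contains a segment of length $(2j-1)\gamma_s$ starting at $\bx$. In that case, fix such a segment and center $j$ balls of radius $\gamma_s$ on it, at distances $0,2\gamma_s,\dots,2(j-1)\gamma_s$ from $\bx$. They overlap only in null sets, so their union has mass at least $jq$. The event requires all training points to miss this union, which has probability at most $e^{-jn}$. Therefore $\E_S(\dist(\bx,S)-\gamma_s)_+\le2\gamma_s\sum_{j\ge1}e^{-jn}$.

Adding the two terms, we obtain for $n\ge5/2$
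\begin{align}\label{mean}
\E_S Z\le\beta\epsilon+R,\qquad R:=\frac{0.41\big(1-(\beta-\frac12)\epsilon\big)}{\sqrt n}+\frac{\epsilon}{e^n-1}.
\end{align}

\subsubsection{Regression functions}

Markov's inequality for the nonnegative variable $Z-\frac78\beta\epsilon$ gives
\begin{align}\label{markov}
P(Z<\epsilon)\ \ge\ \frac{1-\beta-R/\epsilon}{1-\frac78\beta}.
\end{align}
It remains to compare this with Eq.~(\ref{goal}). Put $w=1-e^{-\epsilon^2/2}$. We must show that $P(Z<\epsilon)\ge w-1/n$, so we may assume $nw>1$.

As a function of $\epsilon\in[0,1]$, $w$ is convex and vanishes at $0$. Thus $w\le(1-e^{-1/2})\epsilon<\epsilon/2.54$, and $n>2.54/\epsilon>2.54$. The function $n^{3/2}/(e^n-1)$ decreases for $n\ge3/2$ and is below $0.347$ at $n=2.54$. Hence $\sqrt n/(e^n-1)\le0.347/n\le0.1367\epsilon$, and
\[
\sqrt n\,R\le0.41-0.0849\epsilon+0.1367\epsilon^2\le0.41+0.052\epsilon^2 .
\]
Squaring gives $nR^2\le0.0855(2+\epsilon^2/2)\le0.0855\,\epsilon^2/w$, where the last step is the inequality $\tanh t\le t$ at $t=\epsilon^2/4$. By the inequality of arithmetic and geometric means,
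\[
\frac R\epsilon\le\sqrt{\frac{0.0855}{nw}}\le0.1417+\frac{0.151}{nw}.
\]
Since $1-\beta>0.2928$, $1-\frac78\beta<0.382$, and $w<0.394$, Eq.~(\ref{markov}) yields
\begin{align}\label{final}
P(Z<\epsilon)\ \ge\ \frac{0.151}{0.382}\Big(1-\frac1{nw}\Big)\ \ge\ w-\frac1n\ =\ 1-e^{-\epsilon^2/2}-\frac1{cm\gamma_s^d}.
\end{align}
The right-hand side exceeds $1-\delta$ when
\begin{align}\label{m0}
e^{-\epsilon^2/2}<\delta<1,\qquad m>m_0:=\frac{1}{c\gamma_s^d\,(\delta-e^{-\epsilon^2/2})},
\end{align}
which are the conditions of \cite{hwang}. Lemma \ref{determ} with $h=\|f-\M\|_2$ now gives part (i) of the theorem, and part (ii) follows by substitution.

\begin{thm}\label{main}
Let $f:B\to\R^l$ be $K_f$-Lipschitz, let $\epsilon=2(K_f+K_{\M})\gamma_s<1$, and assume Eqs.~(\ref{lower}) and (\ref{m0}). With probability greater than $1-\delta$ over $S$, the following statements hold for every $K_{\M}$-Lipschitz network $\M:B\to\R^l$ with $\|f(\bx_i)-\M(\bx_i)\|_2\le1$ for all $i$.\\
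(i) The generalization gap satisfies
\[
\int_B\|f(\bx)-\M(\bx)\|_2\,\mathcal P(\bx)\,d\bx-\frac1m\sum_{i=1}^m\|f(\bx_i)-\M(\bx_i)\|_2<\epsilon .
\]
(ii) If the number of parameters $\#W_{\M}$ satisfies $\gamma_s\le(\#W_{\M})^{-1/\log_2(1+\alpha)}$ with $\alpha\ge1$, the gap is less than $2(K_f+K_{\M})/(\#W_{\M})^{1/\log_2(1+\alpha)}$. \qed
\end{thm}

The relation in (ii) is the one substituted in \cite[Theorem 5(ii)]{hwang}. It expresses the refinement model of that paper, in which $\gamma_s=2^{-L}$ and $\#W_{\M}\le(1+\alpha)^L$ after $L$ steps.

\subsubsection{The shortfall of a binomial count}

The following estimate was used in deriving Eq.~(\ref{mean}).

\begin{lem}\label{shortfall}
If $k$ is binomial with mean $\lambda$, then $\E(\lambda-k)_+\le0.41\,\dfrac{\lambda+n}{2\sqrt n}$ for every real $n\ge5/2$.
\end{lem}

\begin{proof}
A convex function $\phi$ satisfies $\phi(i)\ge\phi(0)+i(\phi(1)-\phi(0))$ for all integers $i\ge0$, with equality at $0$ and $1$. Replacing a Bernoulli variable by a Poisson variable of the same mean therefore cannot decrease the expectation of $\phi$. We replace the summands of $k$ one at a time. With $j=\lfloor\lambda\rfloor$, the resulting sum telescopes:
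\[
\E(\lambda-k)_+\le\sum_{i=0}^{j}(\lambda-i)\frac{e^{-\lambda}\lambda^i}{i!}=\frac{e^{-\lambda}\lambda^{j+1}}{j!}=:F.
\]

Suppose $\lambda\ge1$. Maximizing $e^{-\lambda}\lambda^{j+1/2}$ over $\lambda$ gives $F\le c_j\sqrt\lambda$, where $c_j=((j+\frac12)/e)^{j+1/2}/j!$. Since the logarithm is concave, $\log(c_j/c_{j-1})=\int_{j-1/2}^{j+1/2}\log t\,dt-\log j\le0$. Hence $c_j\le c_1=(3/(2e))^{3/2}<0.41$, and the claim follows from $\sqrt\lambda\le(\lambda+n)/(2\sqrt n)$.

Suppose $\lambda<1$. Then $F\le\min(\lambda,1/e)\le0.129\lambda+0.871/e\le0.129(\lambda+5/2)$. This is below the claimed bound at $n=5/2$, and that bound increases with $n$ for $n\ge\lambda$.
\end{proof}

\section{One-hot classification networks}\label{sec:class}

For a target and a network with values in $\{\be_1,\dots,\be_l\}$, \cite[Theorem 7(i)]{hwang} sets
\begin{align}\label{epsc}
\epsilon=2\gamma_s^{d-1}\operatorname{vol}B_{d-1}(\mathbf 0,1)\,|\partial f|<1,
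\end{align}
where $|\partial f|$ is the length of the classification boundary. It asserts that, under Eqs.~(\ref{lower}) and (\ref{m0}), the gap for the 0/1 loss is less than $\epsilon$ with probability greater than $1-\delta$. This fails because a short boundary can have much of the probability mass near it.

Take $d=2$, $\gamma_s=1/40$, $\delta=0.999$, any $m\ge4\cdot10^6$, and $N=6m$. Let $\mu$ be the equal mixture of the uniform distributions on $B$ and on the square $Q=[0,1/N]^2$. Each set $B\cap B_2(\bx,\gamma_s)$ with $\bx\in B$ contains a disk of radius $\gamma_s/2$, so Eq.~(\ref{lower}) holds with $c=1/8$. Cut $Q$ into $N$ vertical strips of width $N^{-2}$. Let $f=\be_2$ on every other strip and $f=\be_1$ elsewhere in $B$. Then $|\partial f|=1+1/N$, so $0.1<\epsilon<0.2$ and $m_0<8\cdot40^2/0.0039<m$.

Let $\M$ assign to each input the label of its nearest training point. The score of a class can be taken to be the maximum of the affine functions $2\langle\bx,\bx_i\rangle-\|\bx_i\|_2^2$ over the training points in that class, so a ReLU network followed by class selection computes $\M$. Its training error is zero, and it is constant on each of at most $m$ convex regions.

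These regions cut a horizontal cross-section of $Q$ into at most $m$ intervals. On each interval, the lengths occupied by the two classes of $f$ differ by at most $N^{-2}$. Thus $\M$ is wrong on a fraction at least $(1-m/N)/2=5/12$ of $Q$, and its test error is at least $5/24>\epsilon$.

\begin{prop}\label{counter}
There are a density, a one-hot target, and a training rule satisfying Eqs.~(\ref{lower}), (\ref{m0}), and (\ref{epsc}) for which the generalization gap exceeds $\epsilon$ for every sample. \qed
\end{prop}

Requiring small regions does not repair the statement. With probability tending to $1$ as $m\to\infty$, every point of $B$ in this example lies within $\gamma_s/2$ of the sample. Each region then has diameter at most $\gamma_s$ and contains a training point.

Two weaker statements hold under Eqs.~(\ref{lower}) and (\ref{m0}) for any $\epsilon\in(0,1)$. First, if $\M$ is chosen independently of $S$, Hoeffding's inequality \cite{hoeffding63} bounds the probability of a gap of at least $\epsilon$ by $e^{-2m\epsilon^2}<\delta$. Second, let $\M$ be arbitrary, let $A$ be the set where it is wrong, and put $r=2\gamma_s/\epsilon$. The function $h(\bx)=(1-\dist(\bx,A)/r)_+$ is admissible with $K=1/r$. By Lemma \ref{determ} and Eq.~(\ref{final}), with probability greater than $1-\delta$, every classifier satisfies the margin bound
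\[
\mu(A)<\frac1m\,\#\{i:\dist(\bx_i,A)<r\}+\epsilon .
\]

\section{Discussion}\label{sec:discussion}

\subsection{The role of the constants}

Lemma \ref{shortfall} and the arithmetic after Eq.~(\ref{markov}) serve only to match the value of $m_0$ in \cite{hwang}. The Cauchy--Schwarz inequality gives $\E(\lambda-k)_+\le\frac12\sqrt\lambda$, and hence Eq.~(\ref{mean}) with $1/2$ in place of $0.41$. For small $\epsilon$ and $\delta$ close to $1$, however, Eq.~(\ref{m0}) allows $n$ to be about $2/\epsilon^2$. The numerator in Eq.~(\ref{markov}) then requires a constant of at most $\sqrt2-1=0.414\ldots$

\subsection{Confidence and sample complexity}

Setting $K_{\M}=K_f$ in Eq.~(\ref{m0}) recovers the formula $m_0=(4K_f)^d/\big(c\epsilon^d(\delta-e^{-\epsilon^2/2})\big)$ of \cite[Corollary 6]{hwang}. Since $\delta-e^{-\epsilon^2/2}<\epsilon^2/2$, this quantity grows at least as fast as $\epsilon^{-d-2}$. We therefore do not claim the order $\mathcal O(1/(\delta\epsilon^d))$ assigned to it there.

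The confidence $1-\delta$ allowed by Eq.~(\ref{m0}) is always below $0.4$, but our proof does not need this restriction. Eq.~(\ref{square}) remains valid with $\xi=\|\bv-\hat\bv\|_2^2/(8\gamma_s^2)\ge0$, which gives $Z\ge\beta\epsilon$. The formula for the variance of a sample mean gives $\E_S(\hat p\,\xi)\le1/(8m)$, so the bound in Eq.~(\ref{mean}) increases by at most $\beta\epsilon/(8n)$. For $n\ge4$, we have $R+\beta\epsilon/(8n)\le1/(2\sqrt n)$. Markov's inequality for $Z-\beta\epsilon$ then shows that the conclusions of Theorem \ref{main} fail with probability at most $2/(\epsilon\sqrt{cm\gamma_s^d})$, which tends to zero as $m$ grows.

\begin{thebibliography}{11}

\bibitem{hwang} W.-L. Hwang, ``Generalization bounds for regression and classification on adaptive covering input domains,'' arXiv:2407.19715, 2024.

\bibitem{xu} H. Xu and S. Mannor, ``Robustness and generalization,'' \emph{Machine Learning}, vol.~86, pp.~391--423, 2012.

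\bibitem{than} K. Than, D. Phan, and G. Vu, ``Gentle local robustness implies generalization,'' arXiv:2412.06381, 2024.

\bibitem{hou} S. Hou, P. Kassraie, A. Kratsios, A. Krause, and J. Rothfuss, ``Instance-dependent generalization bounds via optimal transport,'' \emph{Journal of Machine Learning Research}, vol.~24, 2023.

\bibitem{dudley} R. M. Dudley, ``The speed of mean Glivenko--Cantelli convergence,'' \emph{Annals of Mathematical Statistics}, vol.~40, pp.~40--50, 1969.

\bibitem{fournier} N. Fournier, ``Convergence of the empirical measure in expected Wasserstein distance: non asymptotic explicit bounds in $\R^d$,'' arXiv:2209.00923, 2022.

\bibitem{artstein} S. Artstein-Avidan and B. A. Slomka, ``On weighted covering numbers and the Levi--Hadwiger conjecture,'' arXiv:1310.7892, 2013.

\bibitem{blichfeldt} H. F. Blichfeldt, ``The minimum value of quadratic forms, and the closest packing of spheres,'' \emph{Mathematische Annalen}, vol.~101, pp.~605--608, 1929.

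\bibitem{hoeffding56} W. Hoeffding, ``On the distribution of the number of successes in independent trials,'' \emph{Annals of Mathematical Statistics}, vol.~27, pp.~713--721, 1956.

\bibitem{diaconis} P. Diaconis and S. Zabell, ``Closed form summation for classical distributions: variations on a theme of de Moivre,'' \emph{Statistical Science}, vol.~6, pp.~284--302, 1991.

\bibitem{hoeffding63} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, pp.~13--30, 1963.

\end{thebibliography}
\end{document}
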